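# Verification of Delayed Periodic Detectability in Petri Nets Using Verifier Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The verifier net of a labeled Petri net runs two copies of the net on a common observation. We ask what has been verified when the copies cannot stay in different markings for arbitrarily long. This happens exactly when the marking can be determined periodically with some bounded delay. With $k+1$ copies, it happens exactly when the marking can be guessed periodically, in hindsight, with $k$ attempts. Both properties are EXPSPACE-complete ($k$ in unary) for arbitrary labeled Petri nets, bounded or not, with no restriction on unobservable transitions. The worst-case long-run fraction of instants whose marking can be determined in hindsight is a computable rational number. It can be compared with a given rational in exponential space, although its denominator has no primitive recursive bound. For finite automata without unobservable moves, the existence of a delay is decidable in polynomial time, whereas checking a delay given in unary is PSPACE-complete.

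## I. Introduction

Detectability asks whether the state of a partially observed discrete event system can be recovered from its output. In the periodic form of the property, the state may be lost for a while but must be recovered at bounded intervals.

The strong, weak and periodic forms were introduced for automata by Shu, Lin and Ying [2]. Shu and Lin gave polynomial tests for the strong forms by means of a detector [3]. They also introduced delayed estimates, in which later outputs help to identify an earlier state [4]. Delayed strong detectability has polynomial tests as well [5], and a violation is shown by two runs that differ at one instant. Periodic properties are more delicate, because a violation requires ambiguity at every instant of a long interval. For instance, strong periodic D-detectability is PSPACE-complete [6].

For labeled Petri nets, Masopust and Yin [7] proved that strong detectability is decidable and EXPSPACE-hard, and that weak detectability is undecidable. They named delayed detectability as a direction for further work. Zhang and Giua [8] proved that eventual strong detectability is decidable. Lan, Tong, Seatzu and Guo [1] studied bounded nets through the verifier net, a construction from diagnosis [9]. Their test for periodically strong detectability requires, among other things, that the two copies meet on every cycle of its basis reachability graph (BRG). In a later paper they used a detector instead [10].

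In this paper we ask what it means that *the copies of a verifier net must keep meeting*. The condition says only that every two runs with the same observation meet somewhere, at an instant that may depend on the two runs. It does not imply that the current marking is periodically known, and neither does the full test of [1] (Example 4.2). We prove the following.

1. For every observation, a single run of the verifier net separates its copies at all instants whose marking remains ambiguous in hindsight. Hence the condition characterizes periodic detectability with some delay. More copies correspond to more guesses (Theorems 3.3 and 3.4).
2. These properties are EXPSPACE-complete for arbitrary labeled Petri nets, with the number of guesses in unary. So is the comparison of the worst-case detection rate with a given rational (Theorem 4.6). We are not aware of a published decision procedure for a periodic or delayed detectability property of unbounded nets.
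3. If the delay is prescribed in unary, the problem is PSPACE-complete for finite automata (Theorem 4.5).

The first result rests on Menger's theorem [11]. The second uses the coverability graph of Karp and Miller [12] and Rackoff's shortening method [13]. We apply them to sequences with several pumps, as Demri [14] and Blockelet and Schmitz [15] do. The additional difficulty is that we must count the instants at which two markings are equal, and equality is not monotone in the number of tokens.

Section II gives the definitions. Section III relates them to verifier nets. Section IV contains the decision procedures and the lower bounds, and Section V concludes.

## II. Preliminaries and Background

### A. Petri Nets

A labeled Petri net (LPN) is a tuple $G=(N,M_0,E,\ell)$. Here $N=(P,T,Pre,Post)$ is a net with $m\ge1$ places, $M_0$ is the initial marking, and $\ell:T\to E\cup\{\varepsilon\}$ is the labeling. Transitions labeled $\varepsilon$ are unobservable. Numbers are written in binary unless stated otherwise.

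We write $M[\sigma\rangle M'$ if firing $\sigma\in T^*$ at $M$ gives $M'$. The *effect* $\Delta\sigma$ is the sum of the columns of $Post-Pre$ along $\sigma$. A sequence is *enabled on a place $p$* if it is enabled once all other places are deleted. The set of finite observations is $\mathcal L(G)$, and
$$\mathcal C(w)=\{M\mid M_0[\sigma\rangle M \text{ for some }\sigma\text{ with }\ell(\sigma)=w\}.$$

We do not assume that $G$ is bounded or deadlock free, or that its unobservable subnet is acyclic.

### B. Detectability

**Definition 2.1.** Let $w=e_1\cdots e_n\in\mathcal L(G)$. Its *instants* are $0,\dots,n$. A *trajectory* over $w$ is a sequence of markings $(M^0,\dots,M^n)$ such that $M^0\in\mathcal C(\varepsilon)$ and, for $1\le i\le n$, $M^{i-1}[\sigma_i\rangle M^i$ for some $\sigma_i$ with $\ell(\sigma_i)=e_i$. Let $\mathcal C_i(w)$ be the set of markings that occur at instant $i$ in trajectories over $w$. Instant $i$ is *determined by $w$* if $|\mathcal C_i(w)|=1$. ⋄

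Thus $\mathcal C_i(w)$ consists of the markings in $\mathcal C(e_1\cdots e_i)$ that can generate $e_{i+1}\cdots e_n$. This is the delayed estimate of [4]. A determined instant stays determined when the observation is extended.

**Definition 2.2.** $G$ is *periodically strongly detectable with delay $d$* if there is $K\ge1$ with the following property. Whenever $w\in\mathcal L(G)$, $i\ge 0$ and $i+K-1+d\le|w|$, some instant $j\in\{i,\dots,i+K-1\}$ is determined by the prefix of $w$ of length $j+d$. ⋄

For $d=0$, and under the assumptions of [1], this is periodically strong detectability.

**Definition 2.3.** A *guess* is a pair $(j,M)$ of an instant and a marking. A set of guesses *covers* $w$ if every trajectory over $w$ satisfies $M^j=M$ for some member $(j,M)$ of the set. $G$ is *periodically detectable with $k$ guesses* if there is $K\ge1$ such that, for every $w\in\mathcal L(G)$ and every interval of $K$ instants of $w$, some set of at most $k$ guesses in that interval covers $w$. ⋄

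**Definition 2.4.** Let $\kappa(n)$ be the least number of instants determined by $w$ in an interval of $n$ instants of $w$, over all $w\in\mathcal L(G)$ and all such intervals. Put $\kappa(n)=n$ if there is no such interval. The *detection rate* of $G$ is $\rho(G)=\lim_{n\to\infty}\kappa(n)/n$. ⋄

Splitting an interval gives $\kappa(n+n')\ge\kappa(n)+\kappa(n')$. By Fekete's lemma, the limit exists and equals $\sup_n\kappa(n)/n$.

**Proposition 2.5.** The following are equivalent:

1. $G$ is periodically strongly detectable with some delay.
2. $G$ is periodically detectable with one guess.
3. $\rho(G)>0$.

*Proof.* A single guess $(j,M)$ covers $w$ exactly when $\mathcal C_j(w)=\{M\}$. So 2 and 3 both say that $\kappa(K)\ge1$ for some $K$.

If $\kappa(K)\ge1$, some $j\in\{i,\dots,i+K-1\}$ is determined by the prefix of length $i+K-1$, and hence by the prefix of length $j+K-1$. This gives 1 with $d=K-1$. Conversely, if Definition 2.2 holds for $d$ and $K$, then $\kappa(K+d)\ge1$. ∎

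**Example 2.6.** The following nets have one token, initially in $p_1$. Each arrow is a transition that moves the token.
$$G_1:\quad p_1\xrightarrow{a}p_1,\quad p_1\xrightarrow{a}p_2,\quad p_2\xrightarrow{b}p_1;$$
$$G_2:\quad p_1\xrightarrow{a}p_1,\quad p_1\xrightarrow{a}p_2,\quad p_2\xrightarrow{a}p_3,\quad p_3\xrightarrow{a}p_3.$$
In $G_1$ we have $\mathcal C(a^n)=\{p_1,p_2\}$ for $n\ge1$, so delay $0$ fails. The next label always reveals the marking, so delay $1$ suffices and $\rho(G_1)=1$.

In $G_2$ we have $\mathcal C_i(a^n)=\{p_1,p_2,p_3\}$ for $2\le i\le n$, so $\rho(G_2)=0$. Nevertheless two guesses suffice, namely $(i,p_1)$ and $(i+1,p_3)$. ⋄

## III. Analysis by Verifier Nets

### A. Verifier Net

Let $c\ge2$, and take $c$ place-disjoint copies of $G$. Unobservable transitions fire in one copy at a time. An observable transition is a $c$-tuple of transitions with a common label in $E$, one from each copy. For $c=2$ this is the verifier net (VN) of [1].

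Several markings may be visited between two observable transitions, so we let the net select one of them. Add two places $r_0,r_1$, with one token in $r_0$, and a transition $s$ that moves this token to $r_1$. Every observable transition now also moves the token from $r_1$ to $r_0$. Call the resulting system $V_c$ and its initial marking $\tilde M_0$.

For each *pair* $e=\{x,y\}$ of copies, with $x<y$, let $D_e$ be the linear map that subtracts the marking of copy $y$ from that of copy $x$. An occurrence of $s$ is a *sample*. It is a *collision* if it fires at a marking $\tilde M$ with $D_e\tilde M=0$ for some pair $e$.

Let $\gamma_c(n)$ be the least number of collisions among $n$ consecutive samples of a firing sequence of $V_c$, or $n$ if no firing sequence has $n$ samples. As before,
$$\rho_c:=\lim_{n\to\infty}\gamma_c(n)/n=\sup_n\gamma_c(n)/n .$$

**Lemma 3.1.** In a firing sequence of $V_c$ that ends with $s$, the markings of the copies at the samples form $c$ trajectories over its observation. Any $c$ trajectories over a common observation arise in this way.

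*Proof.* No observable transition precedes the first sample, and exactly one lies between consecutive samples. Projecting on the copies gives the first claim. For the converse, fire between two samples the unobservable prefixes of the $c$ sequences $\sigma_i$, then their observable transitions jointly, and then their unobservable suffixes. Before the first sample, each copy moves unobservably to its marking $M^0$. ∎

### B. Separated Trajectories

We use Menger's theorem in the following form [11]. If $X$ and $Y$ are vertex sets of a finite digraph, and no set of at most $k$ vertices meets all paths from $X$ to $Y$, then there are $k+1$ vertex-disjoint such paths.

**Lemma 3.2.** Let $J$ be a nonempty interval of instants of $w\in\mathcal L(G)$, and let $k\ge1$. Exactly one of the following holds:

- (a) Some set of at most $k$ guesses in $J$ covers $w$.
- (b) There are $k+1$ trajectories over $w$ that are pairwise different at every instant of $J$.

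*Proof.* A guess in $J$ matches at most one of the trajectories in (b), so (a) and (b) exclude each other.

Form the layered digraph with vertices $(j,M)$, where $j\in J$ and $M\in\mathcal C_j(w)$. Draw an arc from $(j-1,M)$ to $(j,M')$ when a sequence labeled $e_j$ leads from $M$ to $M'$. Every vertex lies on a trajectory, and trajectories can be spliced at a common vertex. Hence the paths from the first layer to the last are exactly the restrictions of trajectories to $J$.

Suppose that (a) fails, so that no set of at most $k$ vertices meets all these paths. The layers may be infinite, but finitely many paths already have this property. To find them, start with the set $Z=\emptyset$. For each constructed set $Z$, choose a path that avoids $Z$. If $|Z|<k$, also construct $Z\cup\{v\}$ for every vertex $v$ of that path. Any set $Z'$ of at most $k$ vertices is avoided by the path chosen for a maximal constructed subset of $Z'$.

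Menger's theorem, applied to the union of the chosen paths, gives (b). ∎

**Theorem 3.3.** For every $w\in\mathcal L(G)$ there are two trajectories over $w$ that agree exactly at the instants determined by $w$.

*Proof.* Let $J$ be a maximal interval of undetermined instants. No single guess in $J$ covers $w$. By Lemma 3.2, two trajectories differ throughout $J$. Use their restrictions on each such $J$, and use the unique marking at each determined instant.

Every element of $\mathcal C_j(w)$ has a predecessor in $\mathcal C_{j-1}(w)$ if $j>0$, and a successor in $\mathcal C_{j+1}(w)$ if $j<|w|$. The marking at a determined instant is therefore joined to every marking of the neighboring layers. So the pieces fit together into two trajectories. ∎

In words, one run of the verifier net displays all the ambiguity of an observation at once.

**Theorem 3.4.** For every LPN $G$, we have $\kappa=\gamma_2$ and $\rho(G)=\rho_2$. For $k\ge1$, $G$ is periodically detectable with $k$ guesses if and only if $\rho_{k+1}>0$.

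*Proof.* Any two trajectories agree at a determined instant, so Lemma 3.1 gives $\gamma_2\ge\kappa$. Theorem 3.3 gives the reverse inequality. By Lemmas 3.1 and 3.2, Definition 2.3 holds for $K$ exactly when $\gamma_{k+1}(K)\ge1$. ∎

**Example 3.5.** Theorem 3.3 has no analogue for current estimates. In $G_1$, the current marking is ambiguous after every nonempty prefix of $a^n$, but all trajectories over $a^n$ agree before instant $n$.

It has no analogue for three candidate markings either, with any fixed number of copies. A trajectory of $G_2$ visits $p_2$ at most once. So at least $n-1$ trajectories over $a^n$ are needed to display three markings at each of the instants $2,\dots,n$. ⋄

### C. Pumping Schemes

We now describe $\rho_c$ by finite witnesses. Let $q$ be the number of places of $V_c$, plus the number of pairs, plus two.

**Definition 3.6.** A *scheme* is a factorized sequence $\sigma=\alpha_1\pi_1\cdots\alpha_h\pi_h$ of transitions of $V_c$, with $1\le h\le q$. The factors $\pi_j$, called *pumps*, are nonempty, and $\pi_h$ contains a sample. For a place $p$, let $j(p)$ be the least $j$ with $\Delta\pi_j(p)\ne0$, or $h$ if there is none. For every place $p$ we require that

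- $\Delta\pi_{j(p)}(p)\ge0$, and
- $\alpha_1\pi_1\cdots\alpha_{j(p)}\pi_{j(p)}$ is enabled at $\tilde M_0$ on $p$.

A pair $e$ is *stable* if $D_e\Delta\pi_j=0$ for all $j$. A sample of $\pi_h$, preceded in $\sigma$ by the prefix $\tau$, is *counted* if $D_e(\tilde M_0+\Delta\tau)=0$ for some stable pair $e$. The *value* $v(\sigma)$ is the fraction of the samples of $\pi_h$ that are counted. ⋄

**Lemma 3.7.** Let $\sigma$ be a scheme. For all large $n$, the sequence
$$\sigma(n)=\alpha_1\pi_1^{\,n^h}\alpha_2\pi_2^{\,n^{h-1}}\cdots\alpha_h\pi_h^{\,n}$$
is enabled at $\tilde M_0$. Moreover, $\rho_c\le v(\sigma)$.

*Proof.* Fix a place $p$ and let $j=j(p)$. The pumps before $\pi_j$ have no effect on $p$, and $\pi_j$ has nonnegative effect. So $\sigma(n)$ is enabled on $p$ up to the end of the block of copies of $\pi_j$. If $j<h$, then $p$ holds at least $n^{h+1-j}$ tokens at that point, while the rest of $\sigma(n)$ has length $O(n^{h-j})$. This proves the first claim.

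Now consider the samples in the last block $\pi_h^{\,n}$. For a stable pair $e$, the values of $D_e$ in each copy of $\pi_h$ are the same as in $\sigma$. For an unstable pair $e$, let $j$ be the least index with $D_e\Delta\pi_j\neq0$.

- If $j<h$, the value of $D_e$ has maximum norm at least $n^{h+1-j}-O(n^{h-j})$ throughout the last block. It does not vanish there when $n$ is large.
- If $j=h$, each sample position of $\pi_h$ has $D_e=0$ in at most one copy.

If $\pi_h$ has $u$ samples, it follows that $\gamma_c(nu)\le nu\,v(\sigma)+O(1)$. ∎

**Proposition 3.8.** The rate $\rho_c$ is the minimum value of a scheme, or $1$ if there is no scheme. In particular, it is rational. There is a constant $b_0$, depending on $G$ and $c$, such that $\rho_c n-b_0\le\gamma_c(n)\le\rho_c n$ for all $n$.

*Proof.* We first build a coverability graph as in [12]. Let $\mu$ be a marking with entries in $\mathbb N\cup\{\omega\}$. An *acceleration* at $\mu$ is an enabled sequence whose effect is nonnegative on all finite places and positive on at least one. Applying it replaces the entries with positive effect by $\omega$. For each $\mu$, fix a maximal succession of accelerations and call the result $\bar\mu$.

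Let $\mathcal K$ be the graph generated from $\overline{\tilde M_0}$ by the edges $\mu\xrightarrow{t}\overline{\mu+\Delta t}$, for $t$ enabled at $\mu$. Every firing sequence labels a path from the root, whose nodes agree with the actual markings on their finite places.

The graph $\mathcal K$ is finite. Otherwise König's lemma gives an infinite simple path, on which the set of $\omega$-places is eventually constant. Dickson's lemma then gives, in that part of the path, a node $\mu$ followed by a node $\mu'\gneq\mu$. The sequence between them is an acceleration at $\mu$, contrary to maximality.

Let $b_0$ be the number of nodes of $\mathcal K$. Let $\rho^*$ be the least value of a scheme whose last pump has at most $b_0$ samples, or $1$ if there is no such scheme. Only finitely many values are possible, so $\rho^*$ is well defined. By Lemma 3.7, it suffices to prove
$$\gamma_c(n)\ge\rho^*(n-b_0).\tag{1}$$

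Take a factor with $n$ samples of a firing sequence, and consider the part of its path inside a strongly connected component $S$ of $\mathcal K$. Call a pair $e$ *rigid* if $D_e\Delta\theta=0$ for every closed walk $\theta$ of $S$. Along this part, the actual value of $D_e$ for a rigid pair depends only on the current node. Call a node *bad* if this value is zero for some rigid pair. Samples fired at bad nodes are collisions.

Decompose this part into a simple path and simple cycles. Let $\theta$ be one of the cycles, based at $\mu$, and suppose that it contains a sample. We build a scheme in three steps.

1. Take a prefix of the firing sequence that reaches $\mu$ within this part. Insert, as pumps, the accelerations applied along its path, including those that produce the root.
2. For each nonrigid pair $e$, append as a pump a closed walk at $\mu$ that changes $D_e$. Such a walk exists because $S$ is strongly connected.
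3. Append $\theta$ as the last pump.

Each acceleration creates an $\omega$, so there are at most $q$ pumps. A place that becomes $\omega$ is unaffected by earlier pumps and is increased by the acceleration that makes it $\omega$. The sequence is enabled on it up to the end of that acceleration. On a place that is finite in $\mu$, all pumps have zero effect and the whole sequence is enabled. So we have a scheme.

Its stable pairs are rigid by step 2, and the inserted pumps do not alter their values. Hence every counted sample of $\theta$ is fired at a bad node. At least a fraction $\rho^*$ of the samples of $\theta$ are therefore collisions in the original factor. The edges left outside all the cycles form a simple path in $\mathcal K$, which contains fewer than $b_0$ samples. This proves (1). ∎

In words, the guaranteed number of determined instants is linear in the length of the interval, up to a bounded error. In particular, $\rho(G)=1$ exactly when the number of undetermined instants is bounded over all observations.

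## IV. Verification of Detectability

### A. Bounded Nets

Call a marking of the VN *diagonal* if its two halves are equal.

**Theorem 4.1.** Let $G$ be bounded. Then $\rho(G)$ is the least ratio of collisions to samples on a simple cycle containing $s$ in the reachability graph of $V_2$, or $1$ if there is no such cycle.

Suppose in addition that $G$ has no unobservable transitions. Then $G$ is periodically strongly detectable with some delay if and only if every cycle in the BRG of the VN contains a diagonal marking. In this case, $\rho(G)$ is computable in time polynomial in the size of the BRG.

*Proof.* The reachability graph is finite, and whether a sample is a collision depends only on its source node. Every cycle can be reached and repeated. Every path decomposes into simple cycles and a simple path. The first claim follows from Theorem 3.4.

Without unobservable transitions, the BRG is the reachability graph of the VN, and each visited marking is sampled once. So $\rho(G)$ is its minimum cycle mean when diagonal markings have weight one and the others have weight zero. Apply Proposition 2.5 and Karp's polynomial algorithm for the minimum cycle mean [16]. ∎

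**Example 4.2.** The delay cannot be omitted. Algorithm 2 of [1] marks a state $x$ of a simple cycle under three conditions: $x$ is diagonal, it enables no unobservable transition, and the word along the cycle from the successor of $x$ back to $x$ leads only to $x$. The theorem in [1, Section IV-B] asserts that periodically strong detectability holds if every simple cycle contains a marked state.

For $G_1$, put $x_0=(p_1,p_1)$ and $x_1=(p_2,p_2)$. The two nondiagonal states have no successors, so the simple cycles are $x_0\,a\,x_0$ and $x_0\,a\,x_1\,b\,x_0$. The second cycle marks $x_0$, because $b$ leads from $x_1$ only to $x_0$. Both cycles then contain a marked state. Yet $G_1$ is not periodically strongly detectable, so that assertion fails as stated. ⋄

### B. Arbitrary Nets

For arbitrary nets, we show that it is enough to examine short schemes. The first step is a standard linear programming argument in the style of [13].

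**Lemma 4.3.** Consider a directed multigraph with at most $\nu$ nodes and edge weights in $\{-A,\dots,A\}^q$, where $A\ge1$. For each closed walk $\pi$ there is a closed walk at the same node, of length at most $((q+1)\nu^2A)^{q+2}$, whose total weight has the same sign ($-$, $0$ or $+$) as that of $\pi$ in every coordinate.

*Proof.* Restrict the graph to the nodes and edges of $\pi$, and write $\mathrm{wt}$ for total weight. Choose a closed walk $\theta_0$ at the base node that visits every node and has length at most $\nu^2$.

Subtracting the edge counts of $\theta_0$ from those of $\pi^{\nu^2}$ leaves a nonnegative circulation, which is a sum of simple cycles. By Carathéodory's theorem, $\nu^2\mathrm{wt}(\pi)-\mathrm{wt}(\theta_0)$ is a nonnegative combination of the weights of simple cycles $\theta_1,\dots,\theta_l$, with $l\le q$.

Consider the constraints $x_0\ge1$ and $x_1,\dots,x_l\ge0$. Require also that each coordinate of $\sum_{i=0}^l x_i\mathrm{wt}(\theta_i)$ be $\le-1$, $=0$ or $\ge1$, according to its sign in $\mathrm{wt}(\pi)$. This polyhedron is nonempty and lies in the nonnegative orthant, so it has a vertex.

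Multiplication by a positive integer preserves the constraints. Clearing the common denominator in Cramer's rule therefore gives an integer solution with $x_i\le(q+1)!\,(\nu^2A)^{q+1}$. For $1\le i\le l$, insert $x_i$ copies of $\theta_i$ into $\theta_0^{x_0}$. The resulting walk has the required signs and length. ∎

Let $W$ be twice the largest arc weight of $V_c$.

**Proposition 4.4.** Let $0\le a\le b$ be integers with $b\ge1$, and put $A=\max(W,b)$. If some scheme has value at most $a/b$, then there is such a scheme that is enabled at $\tilde M_0$ and has length at most
$$L=(2A)^{q^{O(q)}}.$$
The same holds with "less than $a/b$" in place of "at most $a/b$".

*Proof.* We treat the distance between two copies as one more counter in Rackoff's method. A *coordinate* is either a place or a pair, so there are $q-2$ coordinates. The *size* of a place is its token count, and the size of a pair $e$ is $\|D_e\tilde M\|_\infty$. One transition changes any size by at most $W$.

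Put $L_{-1}=0$, and for $0\le i\le q-2$ define
$$\lambda_i=W(L_{i-1}+1),\qquad \nu_i=(2\lambda_i)^{q^2},$$
$$L_i=L_{i-1}+(q+1)\nu_i+q\big((q+1)\nu_i^2A\big)^{q+2}.$$
Then $L_i+1\le(2A(L_{i-1}+1))^{O(q^3)}$, so $L=L_{q-2}$ satisfies the stated bound.

*Stages.* Let $\sigma$ be the given scheme, and fire $\sigma(n)$ for a large $n$, using Lemma 3.7. Initially all coordinates are *active*. Stage $i$ is the part of the run in which $i$ coordinates are active. It ends at the first marking, possibly its initial one, where an active coordinate has size at least $\lambda_i$. One such coordinate then becomes inactive for good, and stage $i-1$ begins at that marking. The last stage ends with the run.

The *active state* of a marking consists of the token counts of the active places and the vectors $D_e\tilde M$ of the active pairs. Let $H_i$ be the graph whose nodes are the active states for stage $i$ with all sizes below $\lambda_i$. Its edges are the transitions between these states that are enabled on the active places. It has at most $\nu_i$ nodes. Stage $i$ is a walk in $H_i$, except possibly for its last marking.

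Give each edge of $H_i$ a weight with the following components, padded with zeros to dimension $q$:

- its effect on every place of $V_c$, active or not;
- the number $1$ if it is a sample, and $0$ otherwise;
- its *score*, which is $a-b$ for a sample at which some active pair has $D_e=0$, $a$ for any other sample, and $0$ for other transitions.

*Choice of pumps.* Let $\lambda=\max_i\lambda_i$. There are fewer than $q$ stages, and the block of each $\pi_j$ has at least $n$ copies. For large $n$, the block therefore contains $2\lambda$ consecutive copies that lie in one stage and end before its last marking. Active sizes stay below $\lambda$ along these copies, so $\pi_j$ cannot change the active state.

Designate one of these copies for each $j$. It is a closed walk in the corresponding $H_i$. Discard everything after the designated copy of $\pi_h$.

*Shortening.* Replace each designated copy by the closed walk $\pi_j'$ given by Lemma 4.3. In each stage, at most $q+1$ pieces lie outside the designated copies. Delete closed subwalks from each piece until it has length at most $\nu_i$. Call the resulting sequence $\sigma'$. Its stage $i$ has length at most $L_i-L_{i-1}$.

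These changes preserve the active state at the ends of every piece. Since the active sets decrease, the active states of $\sigma'$ are those read in the graphs $H_i$. In particular, a coordinate made inactive at the end of stage $i$ still has size at least $\lambda_i$ there. At most $L_{i-1}$ transitions follow, so its size remains at least $W$. Hence $\sigma'$ is enabled at $\tilde M_0$, and an inactive pair never has $D_e=0$.

The effects of $\pi'_j$ and $\pi_j$ have the same signs, and $\pi_h'$ contains a sample. After omitting any empty pumps, $\sigma'$ is therefore a scheme.

*Value.* A pair that is active in the designated copy of $\pi_h$ was active in every designated copy. It is thus stable in $\sigma$, and its values in that copy are the same as in the last pump of $\sigma$. If $\pi_h$ has $u$ samples, the score of the designated copy is consequently at least $u(a-b\,v(\sigma))$. It is nonnegative if $v(\sigma)\le a/b$, and positive if $v(\sigma)<a/b$.

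The score of $\pi'_h$ has the same sign. Inactive pairs cause no collisions in $\pi'_h$, so every counted sample of $\pi_h'$ has score $a-b$. If $\pi'_h$ has $u'$ samples, then $u'(a-b\,v(\sigma'))$ is at least the score of $\pi'_h$. Both claims follow. ∎

### C. Prescribed Delay

By an *automaton* we mean an LPN with one token and no unobservable transitions, in which each transition moves that token from one place to one place. Its VN has at most $m^2$ reachable markings. So Theorem 4.1 decides in polynomial time whether some delay suffices. Finding the least delay is harder.

**Theorem 4.5.** Given an automaton $G$ and an integer $d$ in unary, deciding whether $G$ is periodically strongly detectable with delay $d$ is PSPACE-complete. Hardness holds for deadlock-free automata with three labels for which delay $d+1$ suffices.

*Proof.* (Membership) Consider the finite graph with nodes $(\mathcal C(u),v)$, where $uv\in\mathcal L(G)$ and $|v|=d$, whose edges advance the observation by one label. Call a node ambiguous if at least two markings of $\mathcal C(u)$ can generate $v$. Delay $d$ fails exactly when a cycle of ambiguous nodes is reachable from a node with $u=\varepsilon$. Nodes have polynomial size, so this can be checked in polynomial space.

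(Hardness) We reduce from periodic satisfiability, which is PSPACE-complete [17]. The input is a CNF formula $\varphi(x,y)$ with $x,y\in\{0,1\}^n$. The question is whether some infinite sequence $x_1,x_2,\dots$ satisfies $\varphi(x_i,x_{i+1})$ for every $i$. By repeating clauses or adding unused variables, assume that $\varphi$ has exactly $n$ clauses. Put $d=3n$ and $E=\{0,1,\#\}$.

The automaton has main places $p_0,\dots,p_{n-1}$, with the token initially in $p_0$. They divide the bits into blocks of length $n$. It also has checker places $(j,t,f)$, where $1\le j\le n$ is a clause number, $0\le t\le d$ is an age, and $f\in\{0,1\}$ is a flag. The transitions are as follows.

- On either bit, $p_{j-1}$ leads to $p_{j\bmod n}$ and to $(j,0,0)$.
- On a bit, a checker of age $t<d$ increases its age by one. If $1\le j+t+1-n\le2n$, it reads the bit as the value of variable number $j+t+1-n$ of $(x,y)$. It sets its flag if this value satisfies clause $j$, and otherwise keeps the flag.
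- The step from age $d-1$ to age $d$ is allowed only if the flag is set. At age $d$, no bit can be read.
- The label $\#$ leads from every place to $p_0$.

A checker created at position $j$ of a block thus survives $d$ further bits exactly when the next two blocks satisfy clause $j$. A checker of positive age never survives $d$ further bits. The main token survives all bits. Hence an instant at position $j$ of a block, followed by $d$ bits, is undetermined with delay $d$ exactly when the next two blocks satisfy clause $j$.

An infinite satisfying sequence therefore leaves every instant after $0$ undetermined with delay $d$. Conversely, suppose that delay $d$ fails. An instant immediately after $\#$ is determined, so the long undetermined intervals consist of bits. They give arbitrarily long sequences of blocks in which consecutive blocks satisfy $\varphi$. A sequence of more than $2^n$ blocks repeats a block, and so yields an infinite satisfying sequence.

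Finally, no checker survives $d+1$ bits. Among $d+2$ consecutive instants, either one follows $\#$ immediately, or the first is determined with delay $d+1$. ∎

### D. Computational Complexity Analysis

**Theorem 4.6.** For arbitrary LPNs, the following problems are EXPSPACE-complete:

1. Decide periodically strong detectability with some delay.
2. Decide periodic detectability with $k$ guesses, where $k\ge1$ is fixed or given in unary.
3. Decide $\rho(G)\bowtie r$ for a given rational $r$, where $\bowtie$ is any one of $<$, $=$, $>$.

Hardness holds for bounded, deadlock-free nets without unobservable transitions. Moreover, $\rho(G)$ is a computable rational number.

*Proof.* (Membership) By Proposition 2.5 and Theorem 3.4, it suffices to compare $\rho_c$ with $r=a/b\in[0,1]$, for $c$ in unary. By Proposition 3.8, $\rho_c<r$ holds exactly when some scheme has value less than $r$. For $r<1$, the inequality $\rho_c\le r$ holds exactly when some scheme has value at most $r$. For $r=1$ it always holds.

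By Proposition 4.4, we may guess a firing sequence of length at most $L$, one transition at a time, together with the boundaries of at most $q$ pumps. We also guess the set of stable pairs and check it at the end. We store the current marking, the effects of the pumps, a step counter, and the numbers of samples and counted samples in the last pump. These data suffice to check Definition 3.6 and to compare the value with $r$.

Since $q$ is polynomial in $m$ and $c$, each stored number has at most exponentially many bits. Savitch's theorem gives a deterministic algorithm in exponential space. To compute $\rho(G)$, enumerate the rationals in $[0,1]$ until the test for equality succeeds.

(Hardness) Deciding whether a given place $p_f$ of a net can be marked is EXPSPACE-hard, already for bounded nets [18], [19]. Give the transitions of such a net distinct labels. Add a control place $z$ with one token, connected by a self-loop to every original transition. Add an idle transition with its own label that only loops on $z$.

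Now add places $z_0,\dots,z_k$. For each $i$, add a transition that takes a token from each of $z$ and $p_f$ and marks $z_i$, and a transition that loops on $z_i$. All these transitions share one new label. The net is bounded and deadlock free.

If $p_f$ cannot be marked, every observation has one trajectory, and $\rho_2=\rho_{k+1}=1$. Otherwise $k+1$ copies can stay apart forever, and $\rho_2=\rho_{k+1}=0$. This proves all the lower bounds. ∎

The algorithm never constructs the coverability graph or the period. The next example shows why it must avoid the period.

**Example 4.7.** There are bounded nets $N_n$, of size polynomial in $n$, with a place $x$ whose maximal token count $T_n$ has no primitive recursive upper bound [20]. Give their transitions distinct labels and run them under a control token. A transition with a new label stops $N_n$ by moving this token to a place $g_1$. Add an empty place $y$ and, for $i=1,2$, the following transitions with new labels $a,b,f$:

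- On $a$, the control token moves from $g_i$ to either $l_i$ or $l'_i$.
- On $b$, while the control token is in $l_i$ or $l_i'$, one token moves from $x$ to $y$ if $i=1$, and from $y$ to $x$ if $i=2$.
- On $f$, the control token moves from $l_i$ or $l_i'$ to $g_{3-i}$.

An instant is undetermined exactly when the control token is in some $l_i$ or $l_i'$. This lasts at most $T_n+1$ consecutive instants. After a suitable prefix, the word $ab^{T_n}f$ can be repeated forever. The least period is therefore $T_n+2$, whatever the delay, and the detection rate is $1/(T_n+2)$. ⋄

## V. Conclusion

The two copies of a verifier net must meet at bounded intervals exactly when the marking can be determined periodically with some delay. Their least long-run frequency of meeting is the detection rate, and each further copy corresponds to one further guess. For arbitrary labeled Petri nets, and with the number of guesses in unary, these properties are EXPSPACE-complete, even though the period has no primitive recursive bound. Example 3.5 shows that no fixed number of copies displays all instants with at least three candidate markings. We leave open the complexity of deciding whether the delayed estimate periodically contains at most two markings.
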